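# Universal Quantum Estimation of Functionals of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many purified quantum queries are needed to estimate many functionals $\sum_{i=1}^n f(p_i)$ of a discrete distribution at once. For $q\ge 1$, we consider all functions $f$ that vary no faster than $x^q$. Estimating all of them to error $\varepsilon$ amounts to learning the distribution up to relabeling. In particular:

- For $q=1$, learning the sorted distribution in $\ell_1$ distance has query complexity $\Theta(\min\{\sqrt n/\varepsilon^{3/2},\,n/\varepsilon\})$.
- For $q>1$, the dimension-free query complexity is $\Theta(1/\varepsilon^{\max\{\frac1{2(q-1)},\frac2q,1\}})$, up to logarithmic factors when $q=4/3$. This is polynomially larger than the complexity of the $q$-Tsallis entropy, found by Chen, Gao, Li, Wang, and Wang (ICALP 2026), exactly when $4/3<q<2$.

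More generally, one quantum sketch that does not depend on the functionals is near-optimal for every $q\ge1$ and every number of functionals. The lower bounds exceed the square root of the classical sample complexity, so sample-to-query lifting cannot give them.

## 1 Introduction

Quantum algorithms estimate entropies of discrete distributions faster than classical ones [LW19, GL20, SJ25]. Chen, Gao, Li, Wang, and Wang [CGL+26] developed a multi-level framework for functionals $\sum_i f(p_i)$. They used it to show that for $q>1$ the $q$-Tsallis entropy has query complexity $\widetilde\Theta(1/\varepsilon^{\max\{\frac1{2(q-1)},1\}})$. Later work treated Tsallis entropies with $q<1$ [GXL26], Rényi entropies [XGWL26], and entropies of quantum states [HLZ+26].

These algorithms need $f$ before they start. In [CGL+26], it determines the polynomial applied at each level, and a second functional requires a second run. Classical samples, in contrast, can be reused. Valiant and Valiant [VV11] learn the *sorted distribution* once and evaluate functionals on it afterwards (see also [ADOS17, HJW18]). Classically this is almost free. For example, $\widetilde\Theta(n/\varepsilon^2)$ samples are needed for the hardest Lipschitz $f$, and they suffice for all Lipschitz $f$ together. This leads to the following question:

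> *How much of the quantum speedup survives if the same queries must serve every functional?*

We answer it for the classes of functions dominated by $x^q$, $q\ge1$. Choosing one functional after the queries have been made costs only logarithmic factors in the worst case. Being correct for all functionals simultaneously can cost a polynomial factor, and we determine that factor.

### 1.1 Main results

As in [GL20, CGL+26], the distribution $p$ is given by a unitary with

$$\mathcal O_p|\mathbf 0\rangle|\mathbf 0\rangle=\sum_{i=1}^n\sqrt{p_i}\,|i\rangle|\phi_i\rangle ,$$

where the $|\phi_i\rangle$ are arbitrary unit vectors. A query is a use of $\mathcal O_p$ or $\mathcal O_p^\dagger$, possibly controlled. For a constant $q\ge1$, let

$$\mathcal F_q=\{f\colon[0,1]\to\mathbb R\ :\ f(0)=0,\ |f(x)-f(y)|\le|x^q-y^q|\text{ for all }x,y\},$$

and write $F_f(p)=\sum_i f(p_i)$. The class $\mathcal F_q$ contains $x^q$, which gives the Tsallis entropy, and all its truncations $\min\{x,t\}^q$. The class $\mathcal F_1$ gives the Lipschitz functionals, such as the distance to uniformity up to an additive constant.

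An algorithm *estimates* a family $\mathcal G\subseteq\mathcal F_q$ to error $\varepsilon$ if its classical output determines numbers $\widehat F_f$ with

$$\Pr\Big[\sup_{f\in\mathcal G}|\widehat F_f-F_f(p)|\le\varepsilon\Big]\ge\frac23 .$$

Define the effective size $m=\min\{n,\varepsilon^{-1/(q-1)}\}$, with $m=n$ when $q=1$. For $L\in[1,\infty]$, put

$$\Phi_q(n,\varepsilon,L)=\max_{1\le s\le m}\Lambda(s),\qquad 
\Lambda(s)=\frac{s^{3/2-q}}{\varepsilon}\sqrt{\min\Big\{L,\ s,\ \frac{s^{1-q}}{\varepsilon}\Big\}} .\tag{1}$$

In this subsection, $n\ge2$, and $\varepsilon$ is at most a small constant depending on $q$.

**Theorem 1.1** (Any number of functionals; Theorems 3.3 and 5.1 combined). *Let $1\le M\le\infty$ and $\Phi=\Phi_q(n,\varepsilon,\log_2 2M)$. Every family $\mathcal G\subseteq\mathcal F_q$ of size at most $M$ can be estimated to error $\varepsilon$ with $\Phi\cdot\operatorname{polylog}\Phi$ queries. The quantum part of the algorithm depends only on $n$ and the query budget. Conversely, some such family requires $\Omega(\Phi)$ queries.*

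For $M=1$, this recovers the Tsallis rate of [CGL+26] for every $f\in\mathcal F_q$, even when $f$ is revealed after the last query. (It must be chosen independently of the algorithm's output.) For $q=1$, the worst-case complexity of $M$ functionals is

$$\widetilde\Theta\Big(\frac{\sqrt n}{\varepsilon}\sqrt{\min\{\log 2M,\ n,\ 1/\varepsilon\}}\Big).$$

Let $p^\downarrow$ be $p$ sorted in decreasing order. Estimating all of $\mathcal F_q$ is equivalent to learning $p^\downarrow$ in the distance $\sum_i|(p^\downarrow_i)^q-(\hat p^\downarrow_i)^q|$ (Lemma 2.3). For this task we also remove the logarithmic factors.

**Theorem 1.2** (Sorted distribution estimation; Theorems 4.1 and 5.1 combined). *The quantum query complexity of learning $p^\downarrow$ to $\ell_1$ error $\varepsilon$ is*

$$\Theta\Big(\min\Big\{\frac{\sqrt n}{\varepsilon^{3/2}},\ \frac n\varepsilon\Big\}\Big).$$

**Theorem 1.3** (All functionals for $q>1$; Theorems 3.3, 4.1 and 5.1 combined). *Let $q>1$ and $n\ge\varepsilon^{-1/(q-1)}$. The quantum query complexity of estimating all of $\mathcal F_q$ to error $\varepsilon$ is*

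$$\Theta\big(\varepsilon^{-\frac1{2(q-1)}}\big)\ \text{ for } q<\tfrac43,\qquad
\Theta\big(\varepsilon^{-\frac2q}\big)\ \text{ for } \tfrac43<q<2,\qquad
\Theta\big(\varepsilon^{-1}\big)\ \text{ for } q\ge2,$$

*and $\widetilde\Theta(\varepsilon^{-3/2})$ for $q=4/3$.*

Thus the transition at $q=3/2$ found in [CGL+26] splits into two transitions, at $4/3$ and at $2$. At $q=3/2$ itself, one functional costs $\widetilde\Theta(1/\varepsilon)$ queries and all functionals cost $\Theta(1/\varepsilon^{4/3})$. For $1<q<4/3$ and for $q\ge2$, Theorem 1.3 also removes the factor $\log^4(1/\varepsilon)\log\log(1/\varepsilon)$ from the Tsallis upper bound of [CGL+26].

To our knowledge, these simultaneous problems have not been studied in this model. Table 1 compares our bounds with those that follow directly from earlier work. The earlier upper bounds come from learning the labeled distribution [vA21]. The earlier lower bounds come from sample-to-query lifting [WZ25, TWZ25, CWZ25, CGL+26].

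| | $q=1$ | $1<q<\frac43$ | $\frac43<q<\frac32$ | $\frac32\le q<2$ | $q\ge2$ |
|---|---|---|---|---|---|
| Earlier upper bound | $\widetilde O(n/\varepsilon)$ | $\widetilde O(\varepsilon^{-\frac1{q-1}})$ | $\widetilde O(\varepsilon^{-\frac1{q-1}})$ | $\widetilde O(\varepsilon^{-\frac1{q-1}})$ | $\widetilde O(1/\varepsilon)$ |
| Earlier lower bound | $\widetilde\Omega(\sqrt n/\varepsilon)$ | $\widetilde\Omega(\varepsilon^{-\frac1{2(q-1)}})$ | $\widetilde\Omega(\varepsilon^{-\frac1{2(q-1)}})$ | $\Omega(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ |
| This paper | $\Theta(\min\{\frac{\sqrt n}{\varepsilon^{3/2}},\frac n\varepsilon\})$ | $\Theta(\varepsilon^{-\frac1{2(q-1)}})$ | $\Theta(\varepsilon^{-2/q})$ | $\Theta(\varepsilon^{-2/q})$ | $\Theta(1/\varepsilon)$ |

*Table 1: Quantum query complexity of estimating all of $\mathcal F_q$, with $n$ unrestricted when $q>1$.*

The gap between one functional and all functionals has no classical counterpart. Let $\hat p$ be the empirical distribution of $S$ samples, and let $1<q\le2$. A label with $p_i\ge1/S$ contributes $O(p_i^{q-1/2}/\sqrt S)$ to $\mathbb E\sum_i|\hat p_i^q-p_i^q|$, and any other label contributes $O(p_iS^{1-q})$. Hence $O(\varepsilon^{-\max\{2,1/(q-1)\}})$ samples serve all of $\mathcal F_q$. Up to a logarithm, the Tsallis entropy alone needs that many [JVHW15, JVHW17].

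### 1.2 Techniques

**Limitations of prior approaches.** Take $q=1$ and $p_i=\Theta(1/n)$. Finding one probability to relative error $\varepsilon$ costs about $\sqrt n/\varepsilon$ queries. One can feed such a routine to a Wasserstein learner that calls it $\widetilde O(1/\varepsilon)$ times, as is done for spectral densities in [LLY26]. That route leads to about $\sqrt n/\varepsilon^2$ queries. On the other side, lifting gives at most the square root of the sample complexity, which is $O(\sqrt n/\varepsilon)$.

**The algorithm.** The subset version of multidimensional amplitude estimation [vA21], also used in [GXL26], estimates $k$ such probabilities for about $\sqrt k$ times the price of one. We apply it to random subsets of labels, in the spirit of the streaming algorithm of Indyk and Woodruff [IW05]. Large subsets are estimated coarsely and small subsets finely. The results are combined in a telescoping sum, as in multilevel Monte Carlo [Gil08, GNR15].

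The levels of [CGL+26] index the magnitude of $p_i$, whereas ours index the resolution. In the example above, the finest level needs only about $1/\varepsilon$ labels, which explains the cost $\sqrt n/\varepsilon^{3/2}$.

**The lower bound.** We parametrize the oracle by a vector $x$ of unnormalized amplitudes. After $Q$ queries, every output probability has its Fourier transform in $x$ supported in a *Euclidean* ball of radius $2Q$. We then place the $x_i$ on grids of spacing $\delta$ and hide $K$ bits in the parities of the grid points. The priors are chosen so that a parity is visible only at frequencies $\Omega(1/\delta)$.

A vector in the ball has only $O(Q^2\delta^2)$ coordinates that large. The output probabilities therefore have degree $O(Q^2\delta^2)$ in the hidden bits. Recovering most of the bits requires degree $\Omega(K)$, so $Q=\Omega(\sqrt K/\delta)$.

This is a form of the polynomial method [BBC+01, BKT20]. The priors are a Fourier analogue of moment matching [VV11, JVHW15, Wan26]. Restrictions on Fourier support are used for a different continuous oracle in [ACF+26].

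### 1.3 Open questions

- Is a logarithmic factor necessary at $q=4/3$? What is the complexity for $0<q<1$?
- Our sketch keeps a register for each sampled label, whereas [CGL+26] needs only four qubits beyond the encoding of $p$. How much space does an optimal universal estimator need?
- The copy complexity of estimating the spectrum of a quantum state is now known [BST26, Wan26]. What is its purified query complexity as a function of $\varepsilon$?

## 2 Preliminaries

### 2.1 Notations

We assume $n\ge2$ and $0<\varepsilon\le1/2$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on $q$, and tildes hide polylogarithmic factors. We write $|x|$ for the Euclidean norm and $p(I)=\sum_{i\in I}p_i$. For a nonempty family $\mathcal G$, we set $L=\log_2(2|\mathcal G|)$, which may be infinite. We also set

$$T_*=m^{2-q}/\varepsilon .$$

### 2.2 Quantum subroutines and polynomial approximations

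**Theorem 2.1** (Generalized quantum signal processing [MW24]). *Let $P(\omega)=\sum_{|k|\le D}c_ke^{\mathrm ik\omega}$ satisfy $|P|\le1$ on $\mathbb R$. There is a circuit with one ancilla qubit and $O(D)$ controlled uses of a unitary $G$ and its inverse whose top-left block is $\sum_kc_kG^k$.*

The next statement is Jackson's theorem. The polynomial is a convolution of $h$ with a nonnegative even kernel of integral one, which preserves both the bound and the evenness.

**Lemma 2.2** ([DL93, Chapter 7]). *Let $h\colon\mathbb R\to\mathbb C$ be even, $2\pi$-periodic and $\lambda$-Lipschitz, with $|h|\le1$. For every integer $D\ge1$ there is an even trigonometric polynomial $P$ of degree at most $D$ with $|P|\le1$ and $\sup|P-h|=O(\lambda/D)$.*

### 2.3 Sorted distributions and the function $\Phi_q$

**Lemma 2.3.** *For distributions $p,p'$ on $[n]$,*

$$\sup_{f\in\mathcal F_q}|F_f(p)-F_f(p')|=\sum_i\big|(p_i^\downarrow)^q-(p_i'^\downarrow)^q\big| .$$

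*Proof.* The class $\mathcal F_q$ consists of the absolutely continuous $f$ with $f(0)=0$ and $|f'(t)|\le qt^{q-1}$ almost everywhere. Let $N_p(t)=|\{i:p_i>t\}|$. Then $F_f(p)=\int_0^1f'N_p$, so the supremum equals $\int_0^1qt^{q-1}|N_p-N_{p'}|\,dt$. For sorted vectors, the two sets of indices with entries above $t$ are nested. Thus $|N_p(t)-N_{p'}(t)|=\sum_i|\mathbf 1[p_i^\downarrow>t]-\mathbf 1[p_i'^\downarrow>t]|$, and integrating proves the claim. ∎

An estimate of $p^\downarrow$ in this distance therefore estimates $\mathcal F_q$ with the same error. Conversely, given $\varepsilon$-accurate estimates for all of $\mathcal F_q$, any distribution consistent with them to within $\varepsilon$ is at distance at most $2\varepsilon$ from $p$.

**Lemma 2.4.** *The function $\Phi_q$ has the following properties.*

1. *$\Phi_q(n,\varepsilon,L)\ge1/\varepsilon$, with equality if $q\ge2$.*
2. *$\Phi_q(n,\varepsilon/\lambda,L)\le\lambda^{O(1)}\Phi_q(n,\varepsilon,L)$ for $\lambda\ge1$.*
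3. *For $1\le q<2$,*

$$\Phi_q(n,\varepsilon,\infty)=\begin{cases}n^{2-q}/\varepsilon&\text{if }n\le\varepsilon^{-1/q},\\ \varepsilon^{-2/q}&\text{if }n>\varepsilon^{-1/q}\text{ and }q\ge4/3,\\ m^{2-3q/2}/\varepsilon^{3/2}&\text{if }n>\varepsilon^{-1/q}\text{ and }q<4/3.\end{cases}$$

*Proof.* The function $\Lambda(s)$ is the minimum of the three monomials

$$\sqrt L\,s^{3/2-q}/\varepsilon,\qquad s^{2-q}/\varepsilon,\qquad s^{2-3q/2}/\varepsilon^{3/2}.$$

Part 1 follows from $\Lambda(1)=1/\varepsilon$ and $\Lambda(s)\le s^{2-q}/\varepsilon$.

For part 2, let $s$ lie in the range of (1) for $\varepsilon/\lambda$, and put $s'=\min\{s,m\}$. Then $s/s'\le\lambda^{1/(q-1)}$ if $q>1$, and $s'=s$ if $q=1$. Each monomial has exponent at most $1$ in $s$ and at most $3/2$ in $1/\varepsilon$. Passing from $(s',\varepsilon)$ to $(s,\varepsilon/\lambda)$ thus multiplies it by at most $\lambda^{3/2}s/s'$.

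For part 3, the second monomial is increasing, and it is the minimum exactly when $s\le\varepsilon^{-1/q}$. The third is increasing for $q<4/3$ and nonincreasing otherwise. ∎

For $q>2$ we have $\mathcal F_q\subseteq\frac q2\mathcal F_2$. By part 1, it suffices to prove the upper bounds for $1\le q\le2$.

## 3 Multi-Level Sketching

### 3.1 Estimating a subset of the probabilities

We use a variant of [vA21, Theorem 9], which builds on quantum gradient estimation [Jor05, GAW19]. We include a proof because we need independent errors, moment bounds that shrink with $p_i$, and no logarithmic overhead.

**Lemma 3.1.** *For $x\in[0,1]$ and $T\ge1$ there is a finitely supported law $\mathcal R(x,T)$ on $[0,1]$ with the following properties.*

1. *If $A\sim\mathcal R(x,T)$, then $\mathbb E|A-x|^k\lesssim\min\{x,1/T\}^k$ for all real $1\le k\le6$.*
2. *For $I\subseteq[n]$ and $w,\zeta\in(0,1]$, there is a procedure $\mathrm{Est}(I,T,w,\zeta)$ that makes $O(1+T\sqrt w/\zeta^2)$ queries and outputs $(A_i)_{i\in I}$. If $p(I)\le w$, its output is within total variation distance $\zeta$ of $\bigotimes_{i\in I}\mathcal R(p_i,T)$.*

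*Proof.* Rounding up, we may assume that $T$ is an integer. Suppose that $p(I)\le w$.

**The phase.** For $u\in\{0,\dots,T-1\}^I$, write $\sin^2\theta_u=\sum_{i\in I}u_ip_i/T\le w$. Let $V_u$ apply $\mathcal O_p$ and then rotate a flag qubit so that it equals $1$ with probability $u_i/T$ on a label $i\in I$, and with probability $0$ on other labels. Then $V_u|\mathbf0\rangle$ is a combination of eigenvectors of the associated Grover iterate $G_u$ with eigenvalues $e^{\pm2\mathrm i\theta_u}$ [BHMT02]. One use of $G_u$ costs two queries, coherently in $u$.

The function $h(\omega)=\exp(\mathrm iT\min\{\sin^2(\omega/2),w\})$ is even and $T\sqrt w$-Lipschitz. Lemma 2.2 gives a polynomial $P$ of degree $O(1+T\sqrt w/\zeta^2)$ with $|P-h|\le\frac12(\zeta/13)^2$. Apply $V_u$, then the circuit of Theorem 2.1 for $P$ and $G_u$, then $V_u^\dagger$.

The resulting state has amplitude $P(2\theta_u)$ on $|\mathbf0\rangle$. Its distance from $h(2\theta_u)|\mathbf0\rangle$ is therefore at most $\sqrt{2\sup|P-h|}\le\zeta/13$. Here $h(2\theta_u)=\prod_{i\in I}e^{\mathrm iu_ip_i}$. The circuit is block diagonal in $u$, so the same error bound holds on a superposition of values of $u$.

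**The measurement.** Start from the uniform superposition over $u$. With the exact phase, the state is a product over $i\in I$. Measure each factor in the Fourier basis. The factor with $p_i=x$ gives an angle $y\in\frac{2\pi}T\mathbb Z\cap(-\pi,\pi]$, and for $y\ne x$,

$$\Pr[y]=\frac{\sin^2(Tx/2)}{T^2\sin^2((y-x)/2)}\le\frac{25\min\{1,Tx\}^2}{(T|y-x|)^2}.$$

The inequality uses $|\sin(z/2)|\ge|z|/5$ for $|z|\le\pi+1$.

Repeat the experiment 13 times, take coordinatewise medians, and clip them to $[0,1]$. Define $\mathcal R(x,T)$ as the law of one coordinate when the phases are exact. This proves part 2.

**The moments.** If $x=0$, then $y=0$ always. Otherwise let $\Delta=\min\{x,1/T\}$ and $\lambda\ge2$. For $z\ge1$, the sum of $(T|y-x|)^{-2}$ over grid points with $T|y-x|\ge z$ is at most $3/z$.

If $x\ge1/T$, taking $z=\lambda$ gives $\Pr[|y-x|\ge\lambda\Delta]\le75/\lambda$. If $x<1/T$, this event excludes $y=0$. We may then take $z=\max\{1,\lambda Tx\}$, which gives the same bound. The median deviates by $\lambda\Delta$ only if seven of the runs do, and this has probability $O(\lambda^{-7})$. Part 1 follows. ∎

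### 3.2 Main algorithm and its analysis

> **Algorithm 1: Multi-level sketch**
>
> **Input:** the oracle $\mathcal O_p$; a resolution $T_0\ge1$; an integer $J\ge0$; an exponent $\gamma>0$; positive numbers $\zeta_0,\dots,\zeta_J$ with sum at most $1/20$.
>
> For $j=0,\dots,J$:
>
> 1. Set $T_j=2^jT_0$, $r_j=2^{-\gamma j}$ and $w_j=\min\{1,r_j/\zeta_j\}$.
> 2. Form $I_j\subseteq[n]$ by including each label independently with probability $r_j$.
> 3. Obtain $(A_{j,i})_{i\in I_j}$ from $\mathrm{Est}(I_j,T_j,w_j,\zeta_j)$.
> 4. If $j\ge1$, obtain $(B_{j,i})_{i\in I_j}$ from $\mathrm{Est}(I_j,T_{j-1},w_j,\zeta_j)$. If $j=0$, set $B_{0,i}=0$.
>
> **Output:** the lists $(A_{j,i},B_{j,i})_{i\in I_j}$ for $0\le j\le J$.

For any $f$, we compute from the output, with no further queries,

$$\widehat F_f=\sum_{j=0}^J\frac1{r_j}\sum_{i\in I_j}\big(f(A_{j,i})-f(B_{j,i})\big).\tag{2}$$

Let $S_j$ be the set of powers of two in $[1,\min\{n,T_j\}]$. For $s\in S_j$, put

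$$e_j(s)=\frac{s^{2-q}}{T_j}\min\Bigg\{1,\sqrt{\frac{\min\{L,T_j/s\}}{s\,r_j}}\Bigg\}.\tag{3}$$

This will bound the error that level $j$ incurs on probabilities of size about $1/s$.

**Theorem 3.2.** *Algorithm 1 makes $O\big(\sum_j(1+T_j\sqrt{r_j}\,\zeta_j^{-5/2})\big)$ queries. Let $1\le q\le2$ and $\mathcal G\subseteq\mathcal F_q$, and suppose that $T_J\ge T_*$. Then with probability at least $3/4$,*

$$\sup_{f\in\mathcal G}|\widehat F_f-F_f(p)|\lesssim\varepsilon+\sum_{j=0}^J\sum_{s\in S_j}e_j(s).$$

*If $J=0$, the double sum may be omitted.*

*Proof.* The query count follows from Lemma 3.1.

**Reduction to independent estimates.** Since $\mathbb E\,p(I_j)=r_j$, we have $p(I_j)>w_j$ with probability at most $\zeta_j$. Consider the ideal experiment in which $A_{j,i}\sim\mathcal R(p_i,T_j)$ and, for $j\ge1$, $B_{j,i}\sim\mathcal R(p_i,T_{j-1})$. These variables are drawn for all $i\in[n]$, independently of each other and of the sets $I_j$.

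The real and ideal outputs are within total variation distance $3\sum_j\zeta_j\le0.15$. It suffices to bound the expected error in the ideal experiment and to apply Markov's inequality with failure probability $0.1$.

**Bias.** The expectation of (2) telescopes to $\sum_i\mathbb Ef(A_{J,i})$. We use $|A^q-x^q|\le q|A-x|(x+|A-x|)^{q-1}$ and Lemma 3.1. For every $f\in\mathcal F_q$, the bias is at most

$$\sum_i\mathbb E|A_{J,i}^q-p_i^q|\lesssim\sum_ip_i^{q-1}\min\{p_i,1/T_J\}\le\min\{n^{2-q}/T_J,\ T_J^{1-q}\}\le\varepsilon.\tag{4}$$

The middle step uses $\sum_ip_i^{q-1}\le n^{2-q}$ and $\min\{x,1/T\}\le x^{2-q}T^{1-q}$. For the last step, either $m=n$ and $T_*=n^{2-q}/\varepsilon$, or $T_*=m=\varepsilon^{-1/(q-1)}$. If $J=0$, the left side of (4) bounds the entire expected error, which proves the last claim of the theorem.

**Decomposition of one level.** Fix $j$ and drop it from the notation. We bound the deviation of the $j$-th term of (2) from its mean. When $j=0$ we have $I=[n]$, so replacing $B_i=0$ by $B_i=p_i$ does not change this deviation. We make this replacement.

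Put $\Delta_i=\min\{p_i,1/T\}$ and $W_i=|A_i-p_i|+|B_i-p_i|$. Then $\mathbb EW_i^k\lesssim\Delta_i^k$ for $1\le k\le6$.

Let $s^*=\max S$. Partition the labels into the classes $C_s=\{i:\frac1{2s}<p_i\le\frac1s\}$ for $s\in S\setminus\{s^*\}$ and $C_{s^*}=\{i:p_i\le1/s^*\}$. Every class satisfies

$$\sum_{i\in C_s}\Delta_i\le 2s/T.\tag{5}$$

For $s<s^*$ this holds because $|C_s|\le2s$. For $s^*$ it holds because $\sum_i\Delta_i\le\min\{n,T\}/T$. Since $\Delta_i\le1/s$ on $C_s$, we also have

$$\mathbb E\big[W_i^k(1/s+W_i)^b\big]\lesssim\Delta_i^ks^{-b}\qquad(i\in C_s,\ k\ge1,\ b\ge0,\ k+b\le6).\tag{6}$$

Define

$$X_i(f)=\frac{\mathbf1[i\in I]}r\big(f(A_i)-f(B_i)\big),\qquad
\mathcal E_s=\mathbb E\sup_{f\in\mathcal G}\Big|\sum_{i\in C_s}\big(X_i(f)-\mathbb EX_i(f)\big)\Big|.$$

It remains to prove $\mathcal E_s\lesssim e_j(s)$. We bound $\mathcal E_s$ in three ways.

**First moments.** Let $Y_i=|A_i^q-B_i^q|\le qW_i(1/s+W_i)^{q-1}$. Then $|X_i(f)|\le\mathbf1[i\in I]Y_i/r$ for all $f\in\mathcal F_q$. By (5) and (6),

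$$\mathcal E_s\le2\sum_{i\in C_s}\mathbb EY_i\lesssim s^{2-q}/T.\tag{7}$$

**Finitely many functionals.** Symmetrization bounds $\mathcal E_s$ by $2\,\mathbb E\max_f|\sum_{i\in C_s}\sigma_iX_i(f)|$, where the $\sigma_i$ are independent random signs. Conditionally on everything but the signs, each sum is sub-Gaussian with variance proxy at most $\sum_{i\in C_s\cap I}Y_i^2/r^2$. The sub-Gaussian maximal inequality and Jensen's inequality give

$$\mathcal E_s\lesssim\Big(\frac Lr\sum_{i\in C_s}\mathbb EY_i^2\Big)^{1/2}\lesssim\sqrt{\frac Lr}\,\frac{s^{3/2-q}}T.\tag{8}$$

The last step uses (5), (6) and $\Delta_i^2\le\Delta_i/T$.

**All functionals.** Put

$$D(t)=\frac1r\sum_{i\in C_s\cap I}\big(\mathbf1[A_i>t]-\mathbf1[B_i>t]\big),\qquad
v(t)=\sum_{i\in C_s}\mathbb E\big|\mathbf1[A_i>t]-\mathbf1[B_i>t]\big|.$$

Then $\sum_{i\in C_s}X_i(f)=\int_0^1f'D$, and independence gives $\operatorname{Var}D(t)\le v(t)/r$. By (5) and (6),

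$$\int_0^1(t+1/s)^{2q}v(t)\,dt\le\sum_{i\in C_s}\mathbb E\big[W_i(2/s+W_i)^{2q}\big]\lesssim s^{1-2q}/T.$$

Now use $|f'(t)|\le q(t+1/s)^{q-1}$ and the Cauchy–Schwarz inequality:

$$\mathcal E_s\le q\int_0^1(t+1/s)^{q-1}\sqrt{\frac{v(t)}r}\,dt
\lesssim\Big(\frac{s^{1-2q}}{rT}\Big)^{1/2}\Big(\int_0^\infty\frac{dt}{(t+1/s)^2}\Big)^{1/2}=\frac{s^{1-q}}{\sqrt{rT}}.\tag{9}$$

The minimum of the right sides of (7), (8) and (9) is $e_j(s)$. ∎

### 3.3 An example: one sketch for every family

Taking $\gamma=2$ gives every level the same cost. This choice does not require knowledge of $q$, $\varepsilon$ or $\mathcal G$.

**Theorem 3.3.** *For $Q\ge2$, run Algorithm 1 with $T_0=Q$, $\gamma=2$, $J=\lceil\log_2Q\rceil$ and $\zeta_j=\frac1{20(J+1)}$. It makes $O(Q\log^{7/2}Q)$ queries. For every $q\ge1$, $\varepsilon$ and $\mathcal G\subseteq\mathcal F_q$ with $\Phi:=\Phi_q(n,\varepsilon,L)\le Q$, it estimates $\mathcal G$ to error $O(\varepsilon\log^2Q)$. Consequently, error $\varepsilon$ is achievable with $\Phi\cdot\operatorname{polylog}\Phi$ queries.*

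*Proof.* We may assume $q\le2$. We have $T_j\sqrt{r_j}=Q$, which gives the query count. Since $m^{1-q}/\varepsilon\ge1$,

$$T_J\ge Q^2\ge\Lambda(m)^2\ge m^{3-2q}/\varepsilon^2\ge T_*.$$

So Theorem 3.2 applies. There are $O(\log^2Q)$ pairs $(j,s)$, and we show that $e_j(s)\le\varepsilon$ for each of them.

This is clear if $s^{2-q}/T_j\le\varepsilon$. Otherwise $1\le T_j/s<s^{1-q}/\varepsilon$. Together with $s\le n$, this gives $s\le m$. Hence

$$\Lambda(s)\le Q\le T_j<s^{2-q}/\varepsilon,$$

so the minimum in (1) is not attained by its middle entry. It follows that

$$e_j(s)\le\frac{s^{3/2-q}\sqrt{\min\{L,T_j/s\}}}{Q}\le\frac{s^{3/2-q}\sqrt{\min\{L,s^{1-q}/\varepsilon\}}}{Q}=\frac{\varepsilon\Lambda(s)}Q\le\varepsilon.$$

For the last claim, replace $\varepsilon$ by $\varepsilon/\lambda$, where $\lambda=C\log^2\Phi$, and take $Q=\Phi_q(n,\varepsilon/\lambda,L)$. By Lemma 2.4, $Q\le\lambda^{O(1)}\Phi$. The error $O(\varepsilon\log^2(Q)/\lambda)$ is then at most $\varepsilon$ for a large enough constant $C$. ∎

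## 4 Sorted Distribution Estimation

For $\mathcal G=\mathcal F_q$, we move $\gamma$ away from $2$ so that both the costs and the errors form geometric series.

**Theorem 4.1.** *For every constant $q\ge1$ with $q\ne4/3$, the class $\mathcal F_q$ can be estimated to error $\varepsilon$ with $O(\Phi_q(n,\varepsilon,\infty))$ queries.*

We prove this in three cases. Write $\Phi=\Phi_q(n,\varepsilon,\infty)$. By Lemma 2.4, we may assume $q\le2$, and error $O(\varepsilon)$ is enough.

Let $a\in(1,2)$ be a constant with $a\ge q$. Since $L=\infty$ and $s\le n$,

$$\sum_{s\in S_j}e_j(s)\le n^{a-q}\sum_{s\in S_j}\min\Big\{\frac{s^{2-a}}{T_j},\frac{s^{1-a}}{\sqrt{r_jT_j}}\Big\}\lesssim n^{a-q}\,r_j^{a/2-1}\,T_j^{-a/2}=:E_j.$$

Indeed, the two expressions in the minimum agree at $s=\sqrt{T_j/r_j}$, and the minimum decays geometrically on both sides of that point. Put $Q_j=T_j\sqrt{r_j}$. Then

$$\frac{E_{j+1}}{E_j}=2^{(\gamma(2-a)-a)/2},\qquad\frac{Q_{j+1}}{Q_j}=2^{1-\gamma/2}.\tag{10}$$

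### 4.1 The case of $q=2$ or $n\le\varepsilon^{-1/q}$

Here $\Phi=T_*$. Take $J=0$, $T_0=T_*$ and $\zeta_0=1/20$. Theorem 3.2 gives error $O(\varepsilon)$ with $O(\Phi)$ queries. In the remaining cases we assume $n>\varepsilon^{-1/q}$.

### 4.2 The case of $4/3<q<2$

Here $\Phi=\varepsilon^{-2/q}$. Take $a=q$ and fix $\gamma$ with $2<\gamma<q/(2-q)$, which is possible because $q>4/3$. Let $T_0=\Phi$ and $\zeta_j=\frac1{40(j+1)^2}$. Let $J\ge0$ be the least integer with $T_J\ge T_*$, so that $J=O(\log(1/\varepsilon))$.

Both ratios in (10) are less than one. The error is thus $O(\varepsilon+E_0)$, where $E_0=T_0^{-q/2}=\varepsilon$. The number of queries is $O(\sum_j(1+Q_j(j+1)^5))=O(\Phi)$.

### 4.3 The case of $1\le q<4/3$

Put $r_*=1/(\varepsilon m^q)\le1$, so that $\Phi=T_*\sqrt{r_*}$. Take $a=q$ if $q>1$, and $a=7/6$ if $q=1$. In both cases $n^{a-q}=m^{a-q}$. Since $1<a<4/3$, we can fix $\gamma$ with $1<a/(2-a)<\gamma<2$. Set

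$$J=\big\lfloor\gamma^{-1}\log_2(1/r_*)\big\rfloor,\qquad T_0=2^{-J}T_*,\qquad\zeta_j=\frac1{40(J-j+1)^2}.$$

These parameters are valid because $T_0\ge r_*T_*=(m^{1-q}/\varepsilon)^2\ge1$. They give $T_J=T_*$ and $r_*\le r_J\le4r_*$.

Now both ratios in (10) exceed one, so the error is $O(\varepsilon+E_J)$. Since $r_*/T_*=m^{-2}$,

$$E_J\le m^{a-q}\,r_*^{-1}(r_*/T_*)^{a/2}=m^{a-q}\cdot\varepsilon m^q\cdot m^{-a}=\varepsilon.$$

Every $Q_j$ is at least $1$, so the number of queries is $O(\sum_jQ_j(J-j+1)^5)=O(Q_J)=O(\Phi)$. This completes the proof of Theorem 4.1. ∎

## 5 Lower Bounds

**Theorem 5.1.** *For every $q\ge1$ there is $\varepsilon_0>0$ such that the following holds. For $n\ge2$, $\varepsilon\le\varepsilon_0$ and $1\le M\le\infty$, there is a family $\mathcal G\subseteq\mathcal F_q$ of size at most $M$ whose estimation to error $\varepsilon$ requires $\Omega(\Phi_q(n,\varepsilon,\log_22M))$ queries. This holds even if the oracle is a real matrix and every $|\phi_i\rangle$ is $\pm|\mathbf0\rangle$.*

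### 5.1 Band-limited output probabilities

We use only $d+1\le n$ labels, named $0,1,\dots,d$. For $x\in\mathbb R^d$, define

$$\Gamma(x)=\sum_{i=1}^dx_i\big(|i\rangle\langle0|-|0\rangle\langle i|\big),\qquad\mathcal O_x=e^{\Gamma(x)}.$$

Let $\kappa(t)=\sin(t)/t$. Then $\mathcal O_x|0\rangle=\cos|x|\,|0\rangle+\kappa(|x|)\sum_ix_i|i\rangle$. For every $x$, this is a valid oracle for the distribution

$$p_0=\cos^2|x|,\qquad p_i=\kappa(|x|)^2x_i^2\quad(1\le i\le d).$$

We use the following case of the Paley–Wiener–Schwartz theorem [Hör90, Theorem 7.3.1]. If an entire function on $\mathbb C^d$ satisfies $|P(x+\mathrm iy)|\le e^{R|y|}$, then the distributional Fourier transform of its restriction to $\mathbb R^d$ is supported in $\{|\xi|\le R\}$.

**Lemma 5.2.** *Let $P(x)$ be the probability of an output of a $Q$-query algorithm run on $\mathcal O_x$. Let $\tau$ be a finite signed measure on $\mathbb R^d$ such that $\hat\tau(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}d\tau(x)$ vanishes for $|\xi|<Q'$, where $Q'>2Q$. Then $\int P\,d\tau=0$.*

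*Proof.* Defer all measurements. Then $P(x)$ is a matrix element of a product of fixed contractions and at most $2Q$ factors $e^{\pm\Gamma(x)}$, possibly controlled. This expression extends to an entire function.

The Lie product formula gives $\|e^{\pm\Gamma(x+\mathrm iy)}\|\le e^{\|\Gamma(y)\|}=e^{|y|}$, because $\Gamma(x)$ is anti-Hermitian. Hence $|P(x+\mathrm iy)|\le e^{2Q|y|}$, and $\hat P$ is supported in the ball of radius $2Q$.

Choose an even Schwartz function $\psi$ such that $\hat\psi$ equals $1$ near this ball and is supported in $\{|\xi|<Q'\}$. Then $P=P*\psi$ and $\psi*\tau=0$. Since $P$ is bounded, Fubini's theorem gives $\int P\,d\tau=\int P\cdot(\psi*\tau)\,dx=0$. ∎

### 5.2 Hiding bits in parities

Fix a nonzero smooth function on the circle supported in $[-\pi/4,\pi/4]$. Let $\rho$ be the probability distribution on $\mathbb Z$ proportional to the squared moduli of its Fourier coefficients. All moments of $\rho$ are finite. The function $\hat\rho(\theta)=\sum_z\rho(z)e^{\mathrm i\theta z}$ is the normalized autocorrelation of the chosen function, so it vanishes for $\pi/2\le|\theta|\le\pi$.

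Put $\nu(z)=(-1)^z\rho(z)$. Then

$$\hat\nu(\theta)=\hat\rho(\theta+\pi)=0\qquad\text{for }|\theta|\le\pi/2.\tag{11}$$

In particular $\sum_z\nu(z)=0$. So $\mu_{+1}=\rho+\nu$ and $\mu_{-1}=\rho-\nu$ are probability distributions, supported on the even and the odd integers respectively. Fix an absolute constant $V\ge1$ such that both have second moment at most $V^2$.

**Proposition 5.3.** *Fix $x^\circ\in\mathbb R^d$, $\delta>0$ and a map $k\colon[d]\to[K]$. Draw $b\in\{\pm1\}^K$ uniformly, then draw $Z_i\sim\mu_{b_{k(i)}}$ independently, and set $x=x^\circ+\delta Z$. If an algorithm makes $Q$ queries to $\mathcal O_x$ and outputs $\hat b\in\{\pm1\}^K$, then*

$$\mathbb E\langle\hat b,b\rangle\le3Q\delta\sqrt K.$$

*Proof.* Given $b$, the law of $x$ is $\sum_{S\subseteq[d]}\big(\prod_{i\in S}b_{k(i)}\big)\tau_S$. Here $\tau_S$ is the image under $z\mapsto x^\circ+\delta z$ of the product measure with factor $\nu$ for $i\in S$ and factor $\rho$ for $i\notin S$.

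By (11), $\hat\tau_S(\xi)\ne0$ forces $|\xi_i|>\pi/(2\delta)$ for all $i\in S$, and hence $|\xi|\ge\pi\sqrt{|S|}/(2\delta)$. By Lemma 5.2, sets with $|S|>D:=(4Q\delta/\pi)^2$ contribute nothing to any output probability. So for each $\sigma\in\{\pm1\}^K$, the function $b\mapsto\Pr[\hat b=\sigma\mid b]$ is a polynomial of degree at most $D$.

Fix an output $\sigma$ of positive probability. Let $g$ be the density of $b$ given $\hat b=\sigma$, relative to the uniform measure. It is nonnegative, has mean one, and has degree at most $D$. Polynomials of degree at most $D$ on the cube satisfy $\|g\|_2\le e^D\|g\|_1$ [O'D14, Theorem 9.22]. By Jensen's inequality, $\mathbb E[g\ln g]\le\ln\mathbb E[g^2]\le2D$.

For $\lambda>0$, the variational inequality for relative entropy now gives

$$\lambda\,\mathbb E[g(b)\langle\sigma,b\rangle]\le\mathbb E[g\ln g]+\ln\mathbb E\,e^{\lambda\langle\sigma,b\rangle}\le2D+\lambda^2K/2.$$

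Optimizing over $\lambda$ yields $\mathbb E[\langle\sigma,b\rangle\mid\hat b=\sigma]\le2\sqrt{DK}\le3Q\delta\sqrt K$. Averaging over $\sigma$ finishes the proof. ∎

### 5.3 Reading the bits from functionals

**Proposition 5.4.** *For every $q\ge1$ there is $c\in(0,1/2)$ such that the following holds. Let $K$ and $d\le n-1$ be positive integers such that $K$ divides $d$ and $K\varepsilon d^{q-1}\le c$. Then some family of $2^{K-1}$ functions in $\mathcal F_q$ requires $\Omega(\sqrt K\,d^{3/2-q}/\varepsilon)$ queries to estimate to error $\varepsilon$.*

*Proof.* **Parameters.** Set

$$R=\lceil100V\rceil,\qquad\beta=\frac1{100\sqrt V},\qquad\alpha=\frac{100\varepsilon}d,\qquad\delta=\pi\alpha\Big(\frac{2\sqrt d}\beta\Big)^{2q-1}.$$

Thus $\delta=\Theta(\varepsilon d^{q-3/2})$. For small enough $c$, the hypothesis implies

$$2K(R+1)\delta\le\beta/\sqrt d.\tag{12}$$

Let $y_k=\beta/\sqrt d+(2k-1)(R+1)\delta$ for $k\in[K]$. The $k$-th *window* is the interval of radius $(R+\frac12)\delta$ around $y_k$. The windows are disjoint, and by (12) they lie in $[\beta/\sqrt d,\,2\beta/\sqrt d]$.

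Split $[d]$ into $K$ groups of equal size, let $k(i)$ be the group of $i$, and put $x^\circ_i=y_{k(i)}$. Then $|x^\circ|\le2\beta$, so $\kappa_0:=\kappa(|x^\circ|)$ lies in $[\frac12,1]$.

**The family.** Let $\chi(z)=\cos(\pi z)$ for $|z|\le R+\frac12$, and let $\chi(z)=0$ otherwise. This function is continuous. Define

$$h_k(t)=\alpha\,\chi\Big(\frac{\sqrt t/\kappa_0-y_k}\delta\Big),\qquad
\mathcal G=\Big\{\sum_{k=1}^K\sigma_kh_k:\ \sigma\in\{\pm1\}^K,\ \sigma_1=1\Big\}.$$

The $h_k$ have disjoint supports, on which $\sqrt t\ge\beta/(2\sqrt d)$. On these supports,

$$|h_k'(t)|\le\frac{\pi\alpha}{\delta\sqrt t}=\frac{(\beta/(2\sqrt d))^{2q-1}}{\sqrt t}\le t^{q-1}.$$

Hence $\mathcal G\subseteq\mathcal F_q$.

**The functionals determine the bits.** Draw $b$, $Z$ and $x$ as in Proposition 5.3. By Markov's inequality, $|Z|^2\le100V^2d$ with probability at least $0.99$. Assume that this event holds.

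Call a label $i\in[d]$ *good* if $|Z_i|\le R$. At most $d/100$ labels are not good. By (12), $|x-x^\circ|\le10V\delta\sqrt d\le\beta$, so $|x|\le3\beta$. Since $|\kappa'(t)|\le t/3$,

$$\big|\kappa(|x|)/\kappa_0-1\big|\le20V\beta\delta\sqrt d.$$

A good label has $0<x_i\le2\beta/\sqrt d$, and therefore

$$\big|\sqrt{p_i}/\kappa_0-x_i\big|\le40V\beta^2\delta\le\delta/100.$$

Recall that $x_i=y_{k(i)}+\delta Z_i$ and $(-1)^{Z_i}=b_{k(i)}$. For a good label it follows that $|h_{k(i)}(p_i)-\alpha b_{k(i)}|\le\alpha/100$, and that $h_k(p_i)=0$ for $k\ne k(i)$.

Any other label in $[d]$ satisfies $\sum_k|h_k(p_i)|\le\alpha$. Label $0$ contributes nothing, because $\sqrt{p_0}/\kappa_0\ge\cos3\beta>2\beta$. So the vector $H=(F_{h_k}(p))_{k\in[K]}$ satisfies

$$\Big\|H-\frac{\alpha d}Kb\Big\|_1\le d\cdot\frac\alpha{100}+\frac d{100}\cdot2\alpha=3\varepsilon.\tag{13}$$

**Decoding.** Suppose that a $Q$-query algorithm estimates $\mathcal G$ to error $\varepsilon$. Its output estimates $\langle\sigma,H\rangle$ for all $\sigma$ with $\sigma_1=1$. Choose any $\widehat H\in\mathbb R^K$ consistent with these estimates to within $\varepsilon$, and let $\hat b$ be its sign vector. Break ties arbitrarily, and output an arbitrary $\hat b$ if no such $\widehat H$ exists.

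When the estimates are correct, $H$ itself is consistent, and

$$\|\widehat H-H\|_1=\max_{\sigma}|\langle\sigma,\widehat H-H\rangle|\le2\varepsilon.$$

By (13), $\widehat H$ is then within $\ell_1$ distance $5\varepsilon$ of $(100\varepsilon/K)\,b$. So $\hat b$ has at most $K/20$ wrong signs, and $\langle\hat b,b\rangle\ge0.9K$.

This happens with probability at least $2/3-0.01>0.65$. Thus $\mathbb E\langle\hat b,b\rangle\ge(0.65\cdot0.9-0.35)K\ge K/5$. Proposition 5.3 gives

$$Q\ge\frac{\sqrt K}{15\delta}=\Omega\Big(\frac{\sqrt K\,d^{3/2-q}}\varepsilon\Big).\qquad∎$$

*Proof of Theorem 5.1.* Let $\varepsilon_0$ be the constant $c$ of Proposition 5.4. Let $L=\log_22M$, and let $s\in[1,m]$ attain the maximum in (1). Put $c'=\min\{\frac12,c^{1/(q-1)}\}$ if $q>1$, and $c'=\frac12$ if $q=1$. Let $d_0=\max\{1,\lfloor c's\rfloor\}$.

Then $d_0=\Theta(s)$ and $d_0\le n-1$. Moreover $\varepsilon d_0^{q-1}\le c$. This follows from $\varepsilon\le c$ when $d_0=1$ or $q=1$, and from $\varepsilon s^{q-1}\le1$ otherwise. Hence

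$$K=\big\lfloor\min\{L,\ d_0,\ c\,d_0^{1-q}/\varepsilon\}\big\rfloor$$

is at least $1$, and $K=\Omega(\min\{L,s,s^{1-q}/\varepsilon\})$.

Take $d=K\lfloor d_0/K\rfloor\in[d_0/2,d_0]$. Proposition 5.4 applies and gives a family of size $2^{K-1}\le M$. Estimating it requires $\Omega(\sqrt K\,d^{3/2-q}/\varepsilon)=\Omega(\Lambda(s))$ queries. ∎
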